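\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathbb G}
\newcommand{\Q}{\mathbb Q}
\newcommand{\U}{\mathbb U}
\newcommand{\T}{\mathsf T}

\title{Necessary and Sufficient Conditions for Exactness and Convergence of Extended Neighborhood Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended neighborhood message passing (ENMP) is a loop-corrected form of belief propagation with one parameter $r$. Yang, Wang and Lan proved that it reaches the exact marginals within $n_x$ iterations when $r\ge\mathcal L_{\max}-2$, where $n_x$ is the number of variables and the longest loop length $\mathcal L_{\max}$ is NP-hard to compute. We replace this sufficient condition by a necessary and sufficient one. ENMP is exact for all models on a factor graph if and only if $r\ge r^\star$, where $r^\star$ is computable in polynomial time and is at most twice the radius of the graph. We also find the exact worst-case number of iterations. Below $r^\star$, we identify the variables whose beliefs are always exact; at every other variable, the variance is wrong for almost all positive definite Gaussian factors. Finite-time convergence and uniqueness of the fixed point are characterized separately, and both can survive the loss of exactness. Finally, when the clusters of short loops overlap in single variables, the Gaussian variance error decays exponentially in $r$, and we determine the optimal rate.
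\end{abstract}

\section{Introduction}

A factor graph records how a joint distribution splits into local functions, and belief propagation (BP) uses this structure to compute marginals by local updates~\cite{KFL}. BP is exact on trees. On graphs with loops it may count the same evidence several times~\cite{Weiss}, and in Gaussian models its variances are generally wrong even when its means are right~\cite{WF}. This paper asks precisely when enlarging the neighborhoods used by the updates removes these errors.

Kirkley, Cantwell and Newman~\cite{KCN} let the neighborhood of a node absorb the short loops through it. Their method is exact on pairwise networks without long primitive cycles. Hack \emph{et al.}~\cite{HHMP} extended it to general graphical models and obtained finite convergence under a loop bound. Hack~\cite{Hack} showed that, when each neighborhood contains all loops through its node, the neighborhood intersections form a hypertree. Yang, Wang and Lan~\cite{YWL} introduced extended neighborhood message passing (ENMP), in which short loops are absorbed recursively. Their main theorem~\cite[Thm.~1]{YWL} concerns a connected loopy factor graph with $n_x$ variables and longest loop length $\mathcal L_{\max}$. It states that, for $r\ge\mathcal L_{\max}-2$, ENMP reaches a unique fixed point within $n_x$ iterations and gives the exact marginals. They observe that this condition is not necessary, and argue from the NP-hardness of $\mathcal L_{\max}$ that the true threshold cannot be found beforehand~\cite[Remark~3]{YWL}. They give no guarantee for smaller $r$.

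A second line of work analyzes ordinary BP outside its exact regime. It includes convergence on a single loop~\cite{Weiss}, spectral conditions for contraction~\cite{MK}, and convergence and accuracy of Gaussian precisions~\cite{Du,Marelli}. These results do not cover ENMP, which is in general different from BP on a graph of clustered factors. In graph theory, decompositions by short cycles have been studied by Batagelj and Zaver\v snik~\cite{BZ} and, through local cutvertices, by Carmesin~\cite{Carmesin}. The clusters used below are a factor-graph version of these notions.

In summary, the available conditions for ENMP are only sufficient, and they do not separate exactness from convergence. We determine when each conclusion of~\cite[Thm.~1]{YWL} holds, without changing the algorithm. Our contributions are the following:
\begin{itemize}
\item For every factor graph and every $r$, we characterize the variables at which ENMP is exact for all models. This gives the sharp threshold $r^\star$ and the optimal iteration count (Theorem~\ref{thm:exact}). Both are computable in polynomial time (Proposition~\ref{prop:cost}).
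\item We give necessary and sufficient conditions for finite-time convergence and for uniqueness of the fixed point, in terms of the spectral radius of a zero--one matrix (Theorem~\ref{thm:conv}).
\item For regular Gaussian models, we prove that the variances converge for every $r$, and that each one is either always exact or generically inexact (Theorem~\ref{thm:gauss}). Under an overlap condition, we bound the error at the optimal exponential rate (Theorem~\ref{thm:error}).
\end{itemize}

Section~\ref{sec:model} recalls ENMP. Section~\ref{sec:analysis} contains the results for general and Gaussian distributions, followed by the complexity analysis. Section~\ref{sec:examples} tests their sharpness on three explicit families, and Section~\ref{sec:conclusion} concludes. Two lemmas are proved in the appendices.

\section{Modeling and Problem Formulation}\label{sec:model}

Let $\G=(\mathcal X,\mathcal F,\mathcal E)$ be a finite connected factor graph with $n_x=|\mathcal X|\ge2$, and let $\mathcal N_v$ be the set of neighbors of a node $v$. A \emph{model} on $\G$ is a choice of nonnegative measurable factors such that
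\[
P(\bm x)=\frac1Z\prod_{f_a\in\mathcal F}f_a(\bm x_a),\qquad 0<Z<\infty.
\]
Integrals are taken against $\sigma$-finite measures and have values in $[0,\infty]$, so their order is immaterial. For discrete variables they are sums. We often identify $x_k$ with its index $k$.

Fix an integer $r\ge0$. A loop is a cycle of $\G$ without repeated nodes, and it is \emph{short} if it has at most $r+2$ edges. The three neighborhoods of~\cite[Defs.~1--3]{YWL} are the subgraphs induced by the following node sets.
\begin{itemize}
\item $V(M_v)$ consists of $v$, $\mathcal N_v$ and the nodes of all short loops through $v$.
\item $V(N_i)$ is the smallest set that contains $V(M_{x_i})$ and contains $V(M_f)$ for each of its factor nodes $f$.
\item For $x_j\in V(N_i)$ with $j\ne i$, the set $V(N_{j\setminus i})$ consists of $x_j$, the nodes of $V(N_j)\setminus V(N_i)$, and all variables adjacent to a factor among these nodes.
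\end{itemize}
Let $R_i$ be the set of variables of $N_i$ other than $x_i$, and $R_{ij}$ the set of variables of $N_{j\setminus i}$ other than $x_j$. Write $\Phi_N$ for the product of the factors in $N$. The messages and beliefs of ENMP are
\begin{align}
q^{t}_{i\leftarrow j}(x_j)&=\int\Phi_{N_{j\setminus i}}\prod_{k\in R_{ij}}q^{t-1}_{j\leftarrow k}(x_k)\,d\bm x_{R_{ij}},\qquad j\in R_i,\label{eq:msg}\\
q^t_i(x_i)&\propto\int\Phi_{N_i}\prod_{j\in R_i}q^t_{i\leftarrow j}(x_j)\,d\bm x_{R_i}.\label{eq:bel}
\end{align}
Messages that differ by a positive constant factor are identified. The \emph{constant initialization} is $q^0_{i\leftarrow j}\equiv1$.

The problem is to decide, from $\G$ and $r$ alone, whether \eqref{eq:msg} converges and whether \eqref{eq:bel} gives $P(x_i)$.

\section{Analysis of the ENMP Method}\label{sec:analysis}

\subsection{Neighborhood modeling by cells}

All the neighborhoods can be read from a single partition of the factors.

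\begin{definition}\label{def:cell}
\textbf{[Cells]} Join two factors if they lie on a common short loop, and call the resulting connected classes \emph{clusters}. The \emph{scope} of a cluster is the set of variables adjacent to its factors. A \emph{cell} is a set $S\subseteq\mathcal X$ that is the scope of some cluster. The \emph{factors of $S$} are those of all clusters with scope exactly $S$. The \emph{cell graph} $\Q^{(r)}$ is the bipartite graph joining each cell to its variables. We put
\[
r^\star=\min\{r\ge0:\Q^{(r)}\text{ is a tree}\}.
\]
\end{definition}

Clusters with equal scopes thus form one cell. The cell graph is connected, because it arises from $\G$ by identifying factor nodes. Let $d_i(k)$ be half the distance from $x_i$ to $x_k$ in $\Q^{(r)}$, and set
\[
D_i=\max_k d_i(k),\qquad D=\max_iD_i.
\]

\begin{definition}\label{def:root}
\textbf{[Roots]} A variable $x_i$ is a \emph{root} if both of the following hold.

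(R1) Every cell has exactly one variable minimizing $d_i$, called its \emph{gate}.

(R2) For every $k\ne i$, all cells that contain $k$ as a non-gate variable have the same gate, called the \emph{parent} $p(k)$.
\end{definition}

Under (R1), the non-gate variables of a cell are one step farther from $x_i$ than its gate. Each $k\ne i$ is a non-gate variable of the last cell on a shortest path from $x_i$ to $x_k$. Hence, at a root, $p(k)$ is defined and $d_i(p(k))=d_i(k)-1$.

Recall that the \emph{cycle space} of a graph is the binary vector space of edge sets in which all degrees are even.

\begin{lemma}\label{lem:cells}
The following properties hold.

\textit{(P1)} Each cell forms a connected subgraph of $\G$ together with its factors. The neighborhood $N_i$ consists of the cells containing $x_i$, with their factors. The neighborhood $N_{j\setminus i}$ consists of $x_j$ and the cells containing $x_j$ but not $x_i$, with their factors.

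\textit{(P2)} If $\Q^{(r)}$ is a tree, then the cells and their factors are the same for all $r'\ge r$.

\textit{(P3)} If the short loops span the cycle space of $\G$, then $\Q^{(r)}$ is a tree.

\textit{(P4)} $\Q^{(r)}$ is a tree if and only if every variable is a root.
\end{lemma}

The proof is in Appendix~\ref{app:cells}. By (P2) and (P3), $r^\star$ is finite, and $\Q^{(r)}$ is a tree exactly when $r\ge r^\star$.

\subsection{General message passing}

Let $B$ be the matrix indexed by the pairs $(i,j)$, $j\in R_i$, with $B_{(i,j),(j,k)}=1$ for $k\in R_{ij}$ and all other entries zero. It is the ENMP counterpart of the generalized non-backtracking matrix of~\cite{KCN}. By induction on $t$, the message $q^t_{i\leftarrow j}$ does not depend on the initialization if row $(i,j)$ of $B^t$ vanishes. A map with a constant iterate has a unique fixed point, namely that constant. Therefore
\begin{equation}\label{eq:nil}
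B^t=0\ \Longrightarrow\ \text{\eqref{eq:msg} reaches a unique fixed point within $t$ iterations.}
\end{equation}

Next we adapt the unwrapping construction of~\cite{Weiss,WF}. A sequence $w=(j_0,\dots,j_\ell)$ with $j_0=i$ is \emph{admissible}, of length $\ell$, if $j_1\in R_i$ and $j_{s+1}\in R_{j_{s-1}j_s}$ for $1\le s<\ell$. The sequence $(i)$ is also admissible. Let $\mathcal H(w)$ be the set of cells containing $j_\ell$ but not $j_{\ell-1}$; for $w=(i)$, take all cells containing $i$.

The \emph{unwrapped model} $\U_i^t$ has a variable $y_w$, regarded as a copy of $x_{j_\ell}$, for each admissible $w$ of length at most $t+1$. Its factors are as follows.
\begin{itemize}
\item For $w$ of length at most $t$ and $S\in\mathcal H(w)$, there is a copy of every factor of $S$. In it, $x_{j_\ell}$ is replaced by $y_w$ and every other $x_k$ by $y_{(w,k)}$.
\item For $w$ of length $t+1$, there is the factor $q^0_{j_t\leftarrow j_{t+1}}(y_w)$.
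\end{itemize}
The variable $y_{(i)}$ is the \emph{origin}. By (P1), $\U_i^t$ is connected, and substituting \eqref{eq:msg} into \eqref{eq:bel} $t$ times shows that
\begin{equation}\label{eq:unwrap}
q_i^t\text{ is the marginal of the origin in }\U_i^t.
\end{equation}

For necessity we use the Ising models
\begin{equation}\label{eq:ising}
f_a(\bm x_a)=\exp\Bigl(J\sum_{u,v\in\mathcal N_{f_a},\,u<v}x_ux_v+\sum_{u\in\mathcal N_{f_a}}h_{a,u}x_u\Bigr),
\qquad x_u=\pm1,\quad J>0,\quad h_{a,u}\ge0.
\end{equation}
Writing $q_{i\leftarrow j}(x_j)\propto\exp(\theta_{ij}x_j)$ turns \eqref{eq:msg} into a smooth recursion $\theta^t=F(\theta^{t-1})$.

\begin{lemma}\label{lem:ising}
For the model \eqref{eq:ising}, the map $F$ is bounded, and
\begin{equation}\label{eq:cov}
\frac{\partial F_{ij}}{\partial\theta_{jk}}=\frac{\operatorname{Cov}(x_j,x_k)}{\operatorname{Var}(x_j)}>0,\qquad k\in R_{ij},
\end{equation}
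where the moments refer to the normalized integrand of \eqref{eq:msg}. Moreover, $F_{ij}$ is strictly increasing in the fields of the factors in $N_{j\setminus i}$, and $q_i(+1)$ is increasing in each $\theta_{ij}$. Under the constant initialization, $\theta^t$ and $q_i^t(+1)$ are nondecreasing in $t$.
\end{lemma}

This is a form of a classical correlation inequality; Appendix~\ref{app:ising} gives a short proof.

\subsubsection*{1) Exact regime}

Let $\mathcal L_{\mathrm{ind}}\le\mathcal L_{\max}$ be the length of the longest chordless loop of $\G$. Let $\operatorname{rad}\G$ and $\operatorname{diam}\G$ be its radius and diameter.

\begin{theorem}\label{thm:exact}
For every connected factor graph $\G$ and every $r\ge0$, the following hold.
\begin{enumerate}
\item[(i)] If $x_i$ is a root, then $q_i^t(x_i)=P(x_i)$ for all $t\ge D_i$, for every model and every initialization.
\item[(ii)] If $x_i$ is not a root, then some model \eqref{eq:ising} satisfies $q_i^t(+1)-P(x_i=+1)>1/7$ for all $t\ge D_i$ under the constant initialization.
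\item[(iii)] ENMP yields all marginals exactly for every model if and only if $r\ge r^\star$. In that case the messages reach a unique fixed point within $D$ iterations, and for some model and initialization $D-1$ iterations do not suffice.
\item[(iv)] We have $D\le\min\{\tfrac12\operatorname{diam}\G,\;n_x-1\}$. If $\G$ has a loop, then
\[
r^\star\le\min\{\mathcal L_{\mathrm{ind}},\,2\operatorname{rad}\G\}-2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) The belief at a root is exact.}
The cells containing $i$ are those with gate $i$. For $k\ne i$, a cell with gate $k$ does not contain $p(k)$, whereas every other cell containing $k$ has gate $p(k)$ by (R2). So the cells containing $k$ but not $p(k)$ are exactly those with gate $k$. Their non-gate variables are exactly the variables with parent $k$.

By (P1) and induction on the length, the admissible sequences are therefore the chains $(i,\dots,p(k),k)$. There is one for each $k$, and its length is $d_i(k)$. For $t\ge D_i$, the model $\U_i^t$ has one copy of each variable, one copy of each cell with its factors, and no initial message. It is the original model, and \eqref{eq:unwrap} gives the claim.

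\medskip\noindent\emph{(ii) The belief at any other variable can be wrong.}
We first show that
\begin{equation}\label{eq:double}
\text{if $x_i$ is not a root, some factor $f_{a^*}$ has at least two copies in }\U_i^{D_i}.
\end{equation}
Call the sequence of variables on a shortest path from $x_i$ in $\Q^{(r)}$ a \emph{geodesic}. Geodesics have length at most $D_i$. They are admissible, because no cell contains two variables whose distances $d_i$ differ by two. Also, if $u$ minimizes $d_i$ on a cell $S$, then $S\in\mathcal H(w)$ for every geodesic $w$ ending at $u$.

If (R1) fails, some cell has two minimizers, and geodesics to them give two copies of the cell. Otherwise (R2) fails. Then some $k$ is a non-gate variable of cells $S,S'$ with gates $g\ne g'$. Since $d_i(g)=d_i(g')=d_i(k)-1$, condition (R1) gives $g\notin S'$. Hence $S'\in\mathcal H(w)$ for a geodesic $w=(i,\dots,g,k)$. A geodesic to $g'$ gives a second copy of $S'$. This proves \eqref{eq:double}.

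In \eqref{eq:ising}, put $h_{a^*,v}=\frac12\ln3$ for one $v\in\mathcal N_{f_{a^*}}$ and set the other fields to zero. Without this field, $x_i$ is uniform by symmetry. The field changes the odds of any event by a factor of at most $3$, so $P(x_i=+1)\le3/4$ for all $J$.

As $J\to\infty$, the connected model $\U_i^{D_i}$ concentrates on its two constant configurations. It contains $c\ge2$ copies of the field, so
\[
q_i^{D_i}(+1)\longrightarrow\frac{3^c}{1+3^c}\ge\frac9{10}>\frac34+\frac17.
\]
Fix a sufficiently large $J$. Lemma~\ref{lem:ising} extends the inequality to all $t\ge D_i$.

\medskip\noindent\emph{(iii) The threshold and the iteration count are sharp.}
The equivalence follows from (i), (ii), (P2) and (P4). Let $r\ge r^\star$. We have $B^t\ne0$ exactly when there is an admissible sequence of length $t+1$ starting at some variable. By the proof of (i), the longest such sequence has length $D$. Thus $B^D=0$, and \eqref{eq:nil} applies.

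Also $B^{D-1}\ne0$. By \eqref{eq:cov} and the chain rule, the Jacobian of the iterate $F^{D-1}$ is nonzero. This iterate is therefore not constant, so some initialization has not reached the fixed point after $D-1$ steps.

\medskip\noindent\emph{(iv) The upper bounds hold.}
Identifying factor nodes cannot increase distances, and a geodesic has distinct variables. This bounds $D$.

A loop with a chord is the binary sum of two shorter loops, so the chordless loops span the cycle space. So do the fundamental loops of a breadth-first search tree grown from a center of $\G$. Since $\G$ is bipartite, a non-tree edge joins depths $s$ and $s+1\le\operatorname{rad}\G$, and its fundamental loop has length at most $2s+2$. Now apply (P3).
\end{proof}

\noindent\textbf{Remark 1:}
Parts (iii) and (iv) contain~\cite[Thm.~1]{YWL}. By (P2), the neighborhoods at $r^\star$ are the same as at any larger $r$. The smaller threshold therefore does not make an exact message update cheaper. Part (i) applies also below $r^\star$, where the neighborhoods are different.

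\subsubsection*{2) Approximate regime}

Let $\rho$ be the spectral radius of $B$. We have $\rho=0$ when the directed graph of $B$ is acyclic, and $\rho\ge1$ otherwise.

\begin{theorem}\label{thm:conv}
For every connected factor graph $\G$ and every $r\ge0$, the following hold.
\begin{enumerate}
\item[(i)] The messages become stationary after finitely many iterations for every model if and only if $\rho=0$. The worst-case number of iterations is then $\nu=\min\{t:B^t=0\}$.
\item[(ii)] If $\rho\le1$, every model with finite alphabets and positive factors has a unique positive fixed point. The messages converge to it geometrically from every positive initialization.
\item[(iii)] If $\rho>1$, some model \eqref{eq:ising} has at least three positive fixed points.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) Finite convergence.}
If $\rho=0$, then $\nu$ iterations suffice by \eqref{eq:nil}. Fewer do not, since $F^{\nu-1}$ has a nonzero Jacobian by \eqref{eq:cov}.

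If $\rho>0$, choose a directed cycle of $B$. Take \eqref{eq:ising} with all fields positive, and let $\theta^0=0$. Every pair $(i,j)$ on the cycle has a factor in $N_{j\setminus i}$, so $\theta^1_{ij}>\theta^0_{ij}$. The whole vector $\theta^t$ is nondecreasing in $t$. By \eqref{eq:cov} and induction, $\theta^{t+1}_{ij}>\theta^t_{ij}$ on the cycle for every $t$.

\medskip\noindent\emph{(ii) Uniqueness for $\rho\le1$.}
We follow the spectral contraction approach used for BP in~\cite{MK}. The Hilbert metric
\[
d_H(u,v)=\max_x\ln\frac{u(x)}{v(x)}-\min_x\ln\frac{u(x)}{v(x)}
\]
is complete on positive vectors modulo scaling. Birkhoff's theorem~\cite{Birkhoff} states that a positive matrix $K$ whose cross ratios $K_{xy}K_{x'y'}/(K_{xy'}K_{x'y})$ are at most $e^\Delta$ satisfies $d_H(Ku,Kv)\le\tanh(\Delta/4)\,d_H(u,v)$.

Fix all inputs of \eqref{eq:msg} except $q_{j\leftarrow k}$, and normalize them to sum to one. The update is then multiplication by a matrix with entries between $\min\Phi_{N_{j\setminus i}}$ and $\max\Phi_{N_{j\setminus i}}$. So it contracts $d_H$ by a factor $\kappa<1$ that depends only on the model.

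Let $\delta^t$ be the vector of Hilbert distances between corresponding messages of two runs. Changing the inputs one at a time gives $\delta^{t}\le\kappa B\delta^{t-1}$ entrywise. Since $\kappa\rho<1$, we have $(\kappa B)^t\to0$ geometrically. Some iterate of the update is thus a contraction, and Banach's theorem gives the claim.

\medskip\noindent\emph{(iii) Several fixed points for $\rho>1$.}
We use the instability of the symmetric fixed point, which serves in~\cite{KCN} to locate phase transitions. Take \eqref{eq:ising} with zero fields, so that $F$ is odd. At $\theta=0$, the derivatives in \eqref{eq:cov} equal $\mathbb E[x_jx_k]$. They tend to $1$ as $J\to\infty$, since $N_{j\setminus i}$ is connected. Choose $J$ so that they all exceed $1/\rho$.

By the Perron--Frobenius theorem, there is $z\ge0$, $z\ne0$, with $Bz=\rho z$. For small $\varepsilon>0$ we have $F(\varepsilon z)\ge\varepsilon z$. Indeed, this follows from the derivative bound where $z_{ij}>0$, and from monotonicity where $z_{ij}=0$. The iterates starting at $\varepsilon z$ are nondecreasing and bounded, so they converge to a fixed point $\theta^*\ne0$. Then $0$, $\theta^*$ and $-\theta^*$ are distinct fixed points.
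\end{proof}

\subsection{Gaussian message passing}

Let $f_a(\bm x_a)=\exp(-\frac12\bm x_a^\T\Lambda_a\bm x_a+\bm\eta_a^\T\bm x_a)$ with $\Lambda_a\succeq0$. Call the model \emph{regular} if at least one of the following holds:

(G1) every $\Lambda_a$ is positive definite;

(G2) every variable has a unary factor with positive precision.

\noindent The state estimation models of~\cite{YWL} satisfy (G2). Messages have the form $\exp(-\frac12\lambda_{ij}x_j^2+\eta_{ij}x_j)$. The initial precisions are nonnegative under (G1) and positive otherwise.

Let $L_{ij}$ and $\bm b_{ij}$ be the precision matrix and potential vector of $\Phi_{N_{j\setminus i}}$. The variational form of the Schur complement turns \eqref{eq:msg} into
\begin{align}
\lambda^{t}_{ij}&=H_{ij}(\lambda^{t-1}),\qquad
H_{ij}(\lambda)=\min_{\bm y:\,y_j=1}\Bigl(\bm y^\T L_{ij}\bm y+\sum_{k\in R_{ij}}\lambda_{jk}y_k^2\Bigr),\label{eq:prec}\\
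\eta^t_{ij}&=\bm b_{ij}^\T\bm y+\sum_{k\in R_{ij}}y_k\,\eta^{t-1}_{jk},\label{eq:pot}
\end{align}
where $\bm y$ in \eqref{eq:pot} is the minimizer at $\lambda^{t-1}$. The belief precision is the analogous minimum over $N_i$. All these minima are nondecreasing in $\lambda$. Let $\Sigma_i$ denote the true variance of $x_i$.

Parts (i) and (ii) of the next theorem carry over to ENMP the contraction and rescaling ideas developed for BP in~\cite{Du,Marelli}. Part (iii) shows that failure at a non-root is typical.

\begin{theorem}\label{thm:gauss}
For regular Gaussian models and every $r\ge0$, the following hold.
\begin{enumerate}
\item[(i)] The precisions converge geometrically to a unique fixed point $\lambda^*$. The belief variances converge to limits $\hat\Sigma_i$ that do not depend on the initialization.
\item[(ii)] If $\rho\le1$, the potentials also converge geometrically to a unique fixed point.
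\item[(iii)] If $x_i$ is a root, then $\hat\Sigma_i=\Sigma_i$. Otherwise $\hat\Sigma_i\ne\Sigma_i$ for Lebesgue-almost every family $(\Lambda_a)$ satisfying (G1), and the infimum of $\hat\Sigma_i/\Sigma_i$ over these families is at most $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) The precisions converge.}
If $N_{j\setminus i}$ has no factor, then $\lambda^t_{ij}=\eta^t_{ij}=0$ for $t\ge1$. We fix these coordinates at zero and omit them. For every other message, regularity gives
\[
0<c_{ij}:=\min_{y_j=1}\bm y^\T L_{ij}\bm y\le H_{ij}(\lambda)\le(L_{ij})_{jj}=:C_{ij}.
\]
Under (G2), this uses that the unary factors of $x_j$ belong to the cell $\{x_j\}$ and hence to $N_{j\setminus i}$. For positive $\lambda$, the minimizer in \eqref{eq:prec} is unique and $\partial H_{ij}/\partial\lambda_{jk}=y_k^2$. Thus
\begin{equation}\label{eq:rowsum}
\sum_k\frac{\partial\ln H_{ij}}{\partial\ln\lambda_{jk}}
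=\frac{\sum_k\lambda_{jk}y_k^2}{H_{ij}}
=1-\frac{\bm y^\T L_{ij}\bm y}{H_{ij}}
\le\kappa:=\max_{(i,j)}\Bigl(1-\frac{c_{ij}}{C_{ij}}\Bigr)<1.
\end{equation}
All terms on the left are nonnegative. So $H$ is a contraction in the maximum norm of $\ln\lambda$, which proves (i).

\medskip\noindent\emph{(ii) The potentials converge.}
Equation \eqref{eq:pot} has the form $\eta^t=A_t\eta^{t-1}+g_t$. By (i), $A_t\to A$ and $g_t\to g$ geometrically. The Cauchy--Schwarz inequality and \eqref{eq:rowsum} give, for every $\eta$,
\[
\frac{(A\eta)_{ij}^2}{\lambda^*_{ij}}
\le\frac{\sum_k\lambda^*_{jk}y_k^2}{\lambda^*_{ij}}\sum_{k}\frac{\eta_{jk}^2}{\lambda^*_{jk}}
\le\kappa\sum_{k}\frac{\eta_{jk}^2}{\lambda^*_{jk}},
\]
where $k$ runs over the retained coordinates in $R_{ij}$. Iterating, and using $(\kappa B)^t\to0$, gives $A^t\to0$. Hence $\|A\|<1$ in some operator norm, and $\|A_t\|$ is bounded by a constant less than $1$ for large $t$. It follows that $\eta^t\to(I-A)^{-1}g$ geometrically.

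\medskip\noindent\emph{(iii) The variance is always exact or generically inexact.}
The statement for roots is Theorem~\ref{thm:exact}(i). Otherwise take $f_{a^*}$ from \eqref{eq:double}. For $J,\varepsilon>0$, set
\[
\bm x_a^\T\Lambda_a\bm x_a=J\sum_{u,v\in\mathcal N_{f_a},\,u<v}(x_u-x_v)^2+\varepsilon\sum_{u\in\mathcal N_{f_a}}x_u^2,
\]
and add $x_v^2$ to the form of $f_{a^*}$ for one of its variables $v$. This model satisfies (G1). The precision $1/\Sigma_i$ is the minimum of the total quadratic form subject to $x_i=1$. The all-ones vector shows that $1/\Sigma_i\le1+\varepsilon|\mathcal E|$.

By monotonicity, $\lambda^*\ge H^{D_i}(0)$. So by \eqref{eq:unwrap}, $1/\hat\Sigma_i$ is at least the minimum of the quadratic form of $\U_i^{D_i}$, with constant initialization and the origin fixed to $1$. This minimum is bounded as $J\to\infty$. Since $\U_i^{D_i}$ is connected, the minimizer tends to the all-ones vector. The added square occurs at least twice, and therefore $\liminf_{J\to\infty}1/\hat\Sigma_i\ge2$. Letting $\varepsilon\to0$ proves the bound on the infimum.

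The families satisfying (G1) form a connected open set. On it, $\lambda^*$ is real analytic, by the implicit function theorem, \eqref{eq:rowsum} and uniqueness. Hence $\hat\Sigma_i-\Sigma_i$ is real analytic and not identically zero. The zero set of such a function has measure zero~\cite{Mityagin}.
\end{proof}

We now bound the error below the threshold. The BP bounds of~\cite{Marelli} are expressed through the depth up to which the graph is free of loops. Here short loops are allowed anywhere. The proof uses polynomial approximation of the inverse, as in~\cite{DMS}.

\begin{theorem}\label{thm:error}
Suppose that any two distinct cells share at most one variable. Let $0<\alpha<\beta$. Suppose that $\Lambda_a\succeq0$ for all $a$, and that each variable $x_k$ has a unary factor of precision at least $\alpha$ and satisfies $\sum_{f_a\in\mathcal N_{x_k}}\|\Lambda_a\|_2\le\beta$. Then, for every $i$,
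\begin{equation}\label{eq:error}
|\hat\Sigma_i-\Sigma_i|\le\frac4\alpha\,\gamma^{\lfloor r/2\rfloor+2},\qquad
\gamma=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Put $n=\lfloor r/2\rfloor+1$, initialize all precisions at $\alpha$, and let $t\ge n$. Let $K$ and $\widetilde K$ be the precision matrices of the model and of $\U_i^t$. Denote the origin by $o$.

\medskip\noindent\emph{(i) Both spectra lie in $[\alpha,\beta]$.}
Consider an admissible sequence $w$ ending in $j,k$. Exactly one cell contains both $j$ and $k$, and $\mathcal H(w)$ consists of all other cells containing $k$. So if $w$ has length at most $t$, then $y_w$ is adjacent to exactly one copy of each factor adjacent to $x_k$. The same holds at the origin. If $w$ has length $t+1$, then $y_w$ meets each non-unary factor at most once, and its unary factors are replaced by the initial message. Summing the inequalities $0\le\bm y_a^\T\Lambda_a\bm y_a\le\|\Lambda_a\|_2\|\bm y_a\|^2$ and using the unary terms gives $\alpha I\preceq K,\widetilde K\preceq\beta I$.

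\medskip\noindent\emph{(ii) We have $(K^s)_{ii}=(\widetilde K^s)_{oo}$ for $0\le s\le n$.}
The entry $(K^s)_{ii}$ is the sum of $\prod_{l=1}^s(\Lambda_{a_l})_{k_{l-1}k_l}$ over the closed walks $x_{k_0},f_{a_1},x_{k_1},\dots,x_{k_s}$ from $x_i$ in $\G$. The same expansion holds in $\U_i^t$, where these walks do not reach an initial message. By step (i), every walk of length at most $2n$ from $x_i$ has a unique lift starting at $o$. It remains to show that a closed walk of length at most $2n\le r+2$ has a closed lift.

The first repeated node of a nontrivial closed walk closes either a backtrack $u,v,u$ or a short loop. A backtrack lifts to a backtrack. A short loop lies in one cell. The first edge of its lift belongs to a copy of that cell, and this copy contains a closed lift of the loop. By uniqueness, it is the lift in question. Delete the closed segment and use induction on the length.

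\medskip\noindent\emph{(iii) The inverses have close diagonal entries.}
Let $T_{n+1}$ be the Chebyshev polynomial of the first kind, and set
\[
Q(z)=T_{n+1}\Bigl(\frac{\beta+\alpha-2z}{\beta-\alpha}\Bigr)\Big/T_{n+1}\Bigl(\frac{\beta+\alpha}{\beta-\alpha}\Bigr).
\]
The denominator equals $(\gamma^{n+1}+\gamma^{-n-1})/2$, so $|Q|\le2\gamma^{n+1}$ on $[\alpha,\beta]$. Since $Q(0)=1$, the function $\varphi(z)=(1-Q(z))/z$ is a polynomial of degree $n$. It satisfies $|1/z-\varphi(z)|\le2\gamma^{n+1}/\alpha$ on $[\alpha,\beta]$. Step (ii) gives $\varphi(K)_{ii}=\varphi(\widetilde K)_{oo}$, and step (i) then gives
\[
|(K^{-1})_{ii}-(\widetilde K^{-1})_{oo}|\le4\gamma^{n+1}/\alpha.
\]
Let $t\to\infty$ and apply \eqref{eq:unwrap} and Theorem~\ref{thm:gauss}(i).
\end{proof}

\noindent\textbf{Remark 2:}
Section~\ref{sec:examples} shows that $\gamma$ cannot be lowered, and that the overlap condition cannot be dropped.

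\subsection{Computational complexity analysis}

The construction in~\cite[Remark~1]{YWL} enumerates paths, at a cost exponential in $r$. Neither this enumeration nor $\mathcal L_{\max}$ is needed. We use a nearest-source labeling of the kind employed by Mehlhorn for Steiner trees~\cite{Mehlhorn}.

\begin{proposition}\label{prop:cost}
For any $r$, the cells, all neighborhoods $N_i$, all roots and all $D_i$ can be computed in time $\mathcal O(n_x|\mathcal E|)$. The threshold $r^\star$ can be computed in time $\mathcal O(n_x|\mathcal E|\log n_x)$. The cases $\rho=0$, $\rho=1$ and $\rho>1$ can be distinguished in polynomial time.
\end{proposition}

\begin{proof}
For each variable $x$, run one breadth-first search in $\G\setminus\{x\}$ from all of $\mathcal N_x$ at once. Each reached node $u$ receives its distance $\delta(u)$ from $\mathcal N_x$ and the source $s(u)$ of its search branch. For every reached edge $uv$ with $s(u)\ne s(v)$, record a link between the factors $s(u)$ and $s(v)$, of weight $\delta(u)+\delta(v)+1$. This takes time $\mathcal O(n_x|\mathcal E|)$ in total.

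We claim that the clusters are the connected components of the links of weight at most $r$. For such a link, the two search branches are disjoint. Together with $uv$ and $x$, they form a short loop through the linked factors.

Conversely, let $f,x,f'$ be consecutive on a short loop. The rest of the loop is a path from $f$ to $f'$ in $\G\setminus\{x\}$ of length at most $r$. Each edge $uv$ on it satisfies $\delta(u)+\delta(v)+1\le r$. The source labels along the path therefore connect $f$ to $f'$ by links of weight at most $r$. This proves the claim.

The scopes have total size at most $|\mathcal E|$, and lexicographic sorting identifies equal ones. For each $i$, property (P1) gives $N_i$, and one search of $\Q^{(r)}$ gives $D_i$ and tests (R1) and (R2). Each of these steps costs $\mathcal O(|\mathcal E|)$. Since $r^\star\le2n_x$, property (P2) allows $r^\star$ to be found by bisection.

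Finally, $B$ has at most $n_x^2$ rows. By the Perron--Frobenius theorem, $\rho\le1$ exactly when each strongly connected component of its graph is a single node or a directed cycle. We have $\rho=0$ exactly when there is no directed cycle.
\end{proof}

\section{Examples and Validation}\label{sec:examples}

The following three families can be evaluated in closed form. In each, every variable has one unary factor, and all other factors are pairwise.

\subsection{A torus: the size of the improvement}

Place a factor on each edge of the $n\times n$ torus, with $n\ge4$ even. The shortest loops of $\G$ have length $8$, and the unit squares join all pairwise factors into one cluster. Hence $r^\star=6$, and $D=1$ at this value.

The torus is Hamiltonian, so~\cite[Thm.~1]{YWL} requires $r\ge2n^2-2$ and allows $n^2$ iterations. The loop bound of~\cite{KCN,Hack}, which concerns non-recursive neighborhoods, requires a short loop through two antipodal variables. In the present units this means $r\ge4n-2$.

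\subsection{A closed strip: convergence without exactness}

Let $n\ge7$ be odd. Place factors on the pairs $\{k,k+1\}$ and $\{k,k+2\}$ in $\{1,\dots,n\}$, and one more on $\{1,n\}$. The shortest loop through the last factor has length $n+1$. For $4\le r<n-1$, the cells are $\mathcal X$, $\{x_1,x_n\}$ and the singletons. Thus $r^\star=n-1$.

Throughout this range, $B^2=0$ and the roots are exactly $x_1$ and $x_n$. So ENMP converges in two iterations for every model, but it is guaranteed to be exact only at these two variables.

Now give each unary factor precision $1$. Use the quadratic form $(x_u-x_v)^2$ on $\{2,1\}$, $\{1,n\}$ and $\{n,n-1\}$, and let the other pairwise factors be constant. The model is then a path on four variables together with independent variables, and elimination gives $\Sigma_2=13/21$. ENMP gives $\lambda^*_{1n}=1$, $\lambda^*_{21}=3/2$ and $\hat\Sigma_2=5/8$.

The error is $1/168$ for all $4\le r<n-1$, with $\alpha=1$ and $\beta=5$ fixed. Since $n$ is arbitrary, no bound tending to zero with $r$ can hold in Theorem~\ref{thm:error} without a condition on overlaps. At $r=0$, ENMP on this graph is ordinary BP, which is exact for this model. Increasing $r$ can therefore reduce accuracy.

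\subsection{A ring: optimality of the error rate}

Take a ring of $n\ge3$ variables and $r=2n-4$. There is no short loop, and $B$ is a permutation matrix, so $\rho=1$. Use unary precisions $\alpha$ and pairwise forms $c(x_k-x_{k+1})^2$, where $c=(\beta-\alpha)/4$. The hypotheses of Theorem~\ref{thm:error} hold.

The common message precision solves $\lambda=\alpha+c\lambda/(c+\lambda)$, and the belief precision is $2\lambda-\alpha=\sqrt{\alpha\beta}$. The sequence $g_k=\gamma^{|k|}/\sqrt{\alpha\beta}$, $k\in\mathbb Z$, satisfies
\[
(\alpha+2c)g_k-c(g_{k-1}+g_{k+1})=\mathbf 1_{\{k=0\}}.
\]
Summing its translates by multiples of $n$ gives a column of the covariance matrix of the ring. Hence $\Sigma_i=\sum_{l\in\mathbb Z}g_{ln}$, and
\[
\Sigma_i-\hat\Sigma_i=\frac{2}{\sqrt{\alpha\beta}}\,\frac{\gamma^n}{1-\gamma^n}
\ge\frac{2}{\sqrt{\alpha\beta}}\,\gamma^{\lfloor r/2\rfloor+2}.
\]
This matches \eqref{eq:error} up to a factor independent of $r$.

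\section{Conclusion}\label{sec:conclusion}

The three conclusions of the ENMP theorem of~\cite{YWL} hold under three different conditions. Exactness for all models is equivalent to $r\ge r^\star$. Finite-time convergence is equivalent to $\rho=0$. Uniqueness of the fixed point for positive discrete models is equivalent to $\rho\le1$. Each condition implies the next, the strip and the ring show that neither implication reverses, and all three can be tested in polynomial time. For regular Gaussian models, the variances converge at every $r$. They are exact at roots and, for positive definite factors, generically inexact elsewhere. We have not characterized the convergence of Gaussian means when $\rho>1$.

\appendix

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

For a factor $f$, let $S(f)$ be its cell. Mapping each edge $(x,f)$ to $(x,S(f))$ defines a linear map $\pi$ between the binary edge spaces of $\G$ and $\Q^{(r)}$. The degree of a variable is preserved modulo two, and the degree of a cell is the sum of the degrees of its factors modulo two. So $\pi$ maps the cycle space of $\G$ into that of $\Q^{(r)}$. If all factors of a loop $C$ belong to one cell, the two edges at each variable of $C$ have the same image, and $\pi(C)=0$.

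\subsection{Proof of (P1)}

All factors of a short loop belong to one cluster, so each cluster is connected together with its scope. Clusters with the same scope share their variables, so the same holds for cells.

Let $W_i$ consist of the cells containing $x_i$ and their factors. It contains $V(M_{x_i})$, and it contains $V(M_f)$ for each of its factors $f$. Thus $V(N_i)\subseteq W_i$. Conversely, a cluster whose scope contains $x_i$ has a factor adjacent to $x_i$, and this factor lies in $N_i$. The closure rule then brings the whole cluster and its scope into $N_i$. Hence $V(N_i)=W_i$.

Each factor belongs to exactly one cell. So the factors of $W_j\setminus W_i$ are those of the cells containing $x_j$ but not $x_i$. Their adjacent variables form the union of these cells, and this union includes every variable of $W_j\setminus W_i$. This gives the description of $N_{j\setminus i}$.\hfill$\square$

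\subsection{Proof of (P2)}

If $\Q^{(r)}$ is a tree, then $\pi(C)=0$ for every loop $C$ of $\G$. The two edges of $C$ at any variable must then have the same image. So consecutive factors of $C$, and hence all its factors, belong to one cell. Increasing $r$ can therefore merge only clusters that already have the same scope. This changes neither the cells nor their factors.\hfill$\square$

\subsection{Proof of (P3)}

The map $\pi$ vanishes on short loops, and hence on the whole cycle space. Suppose that $\Q^{(r)}$ has a cycle $u_1,S_1,u_2,\dots,u_m,S_m,u_{m+1}=u_1$. By (P1), $u_l$ and $u_{l+1}$ are joined by a path in $\G$ that uses only factors of $S_l$. Its image under $\pi$ is $(u_l,S_l)+(u_{l+1},S_l)$. The binary sum of these $m$ paths lies in the cycle space of $\G$, and its image is the given nonzero cycle. This is a contradiction, so the connected graph $\Q^{(r)}$ is a tree.\hfill$\square$

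\subsection{Proof of (P4)}

If $\Q^{(r)}$ is a tree, every node other than $x_i$ has exactly one neighbor closer to $x_i$. Applied to cells this gives (R1), and applied to variables it gives (R2).

Conversely, suppose that every variable is a root. Assume that distinct cells $S,S'$ share two variables $u,v$. After exchanging the cells if necessary, choose $i\in S\setminus S'$. Then $d_i(u)=d_i(v)=1$ is the minimum of $d_i$ on $S'$, contrary to (R1). So distinct cells share at most one variable.

Now fix any $i$. Each $k\ne i$ is a non-gate variable of exactly one cell, since two such cells would share $k$ and $p(k)$. The variable $i$ is the gate of every cell containing it. Thus $\Q^{(r)}$ has one edge for each cell and one for each variable other than $x_i$. A connected graph with one edge fewer than it has nodes is a tree.\hfill$\square$

\section{Proof of Lemma~\ref{lem:ising}}\label{app:ising}

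Write $\Phi=\Phi_{N_{j\setminus i}}$. Since $F_{ij}$ is half the log odds of the outgoing message, $|F_{ij}|\le\frac12\ln(\max\Phi/\min\Phi)$. Differentiation gives
\[
\frac{\partial F_{ij}}{\partial\theta_{jk}}
=\tfrac12\bigl(\mathbb E[x_k\mid x_j=1]-\mathbb E[x_k\mid x_j=-1]\bigr)
=\frac{\operatorname{Cov}(x_j,x_k)}{\operatorname{Var}(x_j)}.
\]

For positivity we use the method of duplicated variables~\cite{Ginibre}. If $\bm x'$ is an independent copy of $\bm x$, then
\[
2\operatorname{Cov}(x_j,x_k)=\mathbb E[(x_j-x_j')(x_k-x_k')].
\]
Condition on the set $W=\{u:x_u\ne x_u'\}$ and on the spins outside it. On $W$ we have $\bm x'=-\bm x$. So the fields on $W$ and the couplings leaving $W$ cancel between the two copies. The spins $\bm x_W$ therefore follow an Ising law with zero fields and doubled nonnegative couplings.

The conditional expectation is $4\,\mathbb E_W[x_jx_k]$ if $j,k\in W$, and zero otherwise. Expand the exponential in a power series and sum over the spins. Every term in the numerator of $\mathbb E_W[x_jx_k]$ is nonnegative, and a path from $j$ to $k$ in $W$ contributes a positive term. With positive probability, $W$ contains all variables of $N_{j\setminus i}$, and then such a path exists by (P1). This proves \eqref{eq:cov}.

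A field on $x_k$ with $k\ne j$ enters in the same way as $\theta_{jk}$, and a field on $x_j$ is added directly to $F_{ij}$. This gives strict monotonicity in the fields. The same calculation on $N_i$ applies to the belief. With zero fields, $F(0)=0$ by symmetry, so $F(0)\ge0$ for nonnegative fields. Monotonicity of $F$ now shows that $\theta^t$, and hence $q_i^t(+1)$, is nondecreasing when $\theta^0=0$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{KFL} F.~R. Kschischang, B.~J. Frey, and H.-A. Loeliger. Factor graphs and the sum-product algorithm. \emph{IEEE Trans. Inf. Theory}, 47(2):498--519, 2001.

\bibitem{Weiss} Y.~Weiss. Correctness of local probability propagation in graphical models with loops. \emph{Neural Computation}, 12(1):1--41, 2000.

\bibitem{WF} Y.~Weiss and W.~T. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. \emph{Neural Computation}, 13(10):2173--2200, 2001.

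\bibitem{KCN} A.~Kirkley, G.~T. Cantwell, and M.~E.~J. Newman. Belief propagation for networks with loops. \emph{Science Advances}, 7(17):eabf1211, 2021.

\bibitem{HHMP} P.~Hack, J.~Hitter, C.~B. Mendl, and A.~Paler. Belief propagation for general graphical models with loops. arXiv:2411.04957.

\bibitem{Hack} P.~Hack. Belief propagation for networks with loops: The neighborhoods-intersections-based method. arXiv:2506.13791, 2025.

\bibitem{YWL} K.~Yang, Z.~Wang, and H.~Lan. Extended neighborhood message passing for inference in loopy factor graphs. arXiv:2610.13146, 2026.

\bibitem{MK} J.~M. Mooij and H.~J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. \emph{IEEE Trans. Inf. Theory}, 53(12):4422--4437, 2007.

\bibitem{Du} J.~Du, S.~Ma, Y.-C. Wu, S.~Kar, and J.~M.~F. Moura. Convergence analysis of distributed inference with vector-valued Gaussian belief propagation. arXiv:1611.02010.

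\bibitem{Marelli} D.~Marelli, T.~Sui, M.~Fu, and X.~Sun. Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation. arXiv:2004.01969.

\bibitem{BZ} V.~Batagelj and M.~Zaver\v snik. Short cycles connectivity. arXiv:cs/0308011.

\bibitem{Carmesin} J.~Carmesin. Local 2-separators. arXiv:2008.03032.

\bibitem{Birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{Mityagin} B.~S. Mityagin. The zero set of a real analytic function. \emph{Mathematical Notes}, 107:529--530, 2020.

\bibitem{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43:491--499, 1984.

\bibitem{Mehlhorn} K.~Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. \emph{Inform. Process. Lett.}, 27(3):125--128, 1988.

\bibitem{Ginibre} J.~Ginibre. General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.}, 16:310--328, 1970.

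\end{thebibliography}

\end{document}
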